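# On the Number of Binary Indicators Needed in Lifted Inequalities for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Linderoth showed that lifted-concave-QPB inequalities give the convex hull for convex quadratic programs with bounded variables and binary indicators, and that those containing at most $k$ indicators are tractable for fixed $k$. We ask how large $k$ must be before these inequalities nearly close the gap. For a diagonal Hessian, $k=1$ is enough. We treat positive semidefinite Hessians that equal a diagonal matrix minus a positive semidefinite matrix of rank at most $r$. We assume nonnegative indicator costs and no side constraints, and we measure objective values from the minimum of the quadratic over the box. The answer depends neither on the number of variables nor on the conditioning. A ratio of $1+\varepsilon$ is reached with $k=(2r/\varepsilon)^{O(r)}$, and for large $r$ and small $\varepsilon$ it can require $k=(1/\varepsilon)^{\Omega(r)}$. A ratio of $2+\varepsilon$ needs only $k$ polynomial in $r/\varepsilon$, whereas $5/4$ already needs $k$ exponential in $r$. For an arbitrary positive semidefinite Hessian, we extend the known dominance over diagonal splittings to all diagonal-minus-rank-$r$ splittings, up to an additive $\varepsilon$ in each indicator.

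**Keywords:** Mixed integer quadratic programs, Lifting, Sparse inequalities, Perspective reformulation, Integrality gap

## 1 Introduction

We are concerned with relaxations of the convex quadratic program with indicators

$$\zeta:=\min\{q(x)+d^Tz \mid 0\le x\le z,\ z\in\{0,1\}^n\},\qquad q(x)=x^TQx+c^Tx+c_0, \tag{1}$$

where $Q\succeq0$ and $d\ge0$. With a matrix variable $X$ in place of $xx^T$, the objective becomes linear over

$$S:=\{(x,z,X)\mid 0\le x\le z,\ z\in\{0,1\}^n,\ X=xx^T\}.$$

Following Dong and Linderoth [9], we call a valid inequality for $S$,

$$B\bullet X+\alpha^Tx+\gamma\le\delta^Tz, \tag{2}$$

a *lifted-concave-QPB inequality* if $B\preceq0$. For $k\ge1$, let $\mathcal C_k$ be the set defined by all such inequalities in which $\delta$ has at most $k$ nonzeros. The coefficients $B$ and $\alpha$ may be dense. Put

$$\zeta_k:=\inf\{Q\bullet X+c^Tx+c_0+d^Tz\mid (x,z,X)\in\mathcal C_k\},\qquad q^*:=\min_{x\in[0,1]^n}q(x).$$

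The results of [9] give $q^*\le\zeta_1\le\dots\le\zeta_n=\zeta$, and they show that for fixed $k$ one can separate over $\mathcal C_k$ by semidefinite programs of polynomial size. We call $(\zeta-q^*)/(\zeta_k-q^*)$ the *integrality ratio*.

Theorem 2 of [9] shows that an inequality with diagonal $B$ disaggregates into inequalities with one indicator each. Hence $\zeta_1=\zeta$ when $Q$ is diagonal. Our question is whether this is stable. *If a few dense directions are subtracted from a diagonal matrix, does a bounded number of indicators per inequality still nearly suffice, and how many are needed?* Accordingly, we study

$$\mathcal M_r:=\{Q\succeq0\mid Q=D-FF^T,\ D\text{ diagonal},\ F\in\mathbb R^{n\times r}\}.$$

This class is a natural test, because diagonal splitting can fail completely on it. A single null vector without zero entries prevents the extraction of any nonzero nonnegative diagonal part.

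Convex hull descriptions are known for $n=2$ [1, 13, 17] and, for free continuous variables, in terms of an auxiliary polytope [15]. Relaxations assembled from small groups of indicators perform well in experiments [2, 10, 13]. Problems whose indicator variables are coupled through a few directions admit polynomial enumeration schemes [11, 16], and we borrow the low-dimensional viewpoint of Gao and Li [11]. Our subject, however, is the relaxation $\mathcal C_k$, which is defined without reference to $Q$. Related questions have been studied for sparse cuts for polytopes [8] and for the Lasserre hierarchy on graph problems with few exceptional eigenvalues [3, 12]. The Lasserre arguments condition on mutually consistent local distributions, which $\mathcal C_k$ does not provide. We know of no earlier convergence rate for $\zeta_k$ on $\mathcal M_r$, $r\geq 1$, that is independent of $n$.

Section 2 interprets $\mathcal C_k$ in terms of random vectors and reduces (1) to a problem in $r$ dimensions. Section 3 proves an approximate disaggregation theorem and applies it to matrix splittings. Section 4 bounds the integrality ratio on $\mathcal M_r$ by $1+\varepsilon$ with $k$ exponential in $r$, and by $2+\varepsilon$ with polynomial $k$. Section 5 shows that the exponential dependence is necessary, and Section 6 lists open questions.

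Throughout, $r\ge1$, $e$ is the all-ones vector, and $d(J)=\sum_{i\in J}d_i$. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

## 2 Basic Properties

Fix a point $(\bar x,\bar z,\bar X)$ and an index set $K$. A *$K$-realization* of the point is a finitely supported random vector $x\in[0,1]^n$ with

$$\mathbb E\,x=\bar x,\qquad \mathbb E\,xx^T\preceq\bar X,\qquad \Pr(x_i\ne0)\le\bar z_i\quad\forall i\in K.$$

**Proposition 1.** *A point $(\bar x,\bar z,\bar X)$ lies in $\mathcal C_k$ if and only if $\bar z\in[0,1]^n$ and the point has a $K$-realization for every $K$ with $|K|\le k$.*

*Proof.* See the appendix.

Now let $Q=D-FF^T\in\mathcal M_r$. Then $D\succeq0$, and row $i$ of $F$ vanishes if $D_{ii}=0$. Write that row as $D_{ii}a_i^T$, with $a_i=0$ if $D_{ii}=0$. Let $x^*$ minimize $q$ over the box, and put $g=\nabla q(x^*)$. For $t\in[0,1]$ and $y\in\mathbb R^r$, define

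$$\psi_i(t,y):=D_{ii}(t-x_i^*-a_i^Ty)^2+g_i(t-x_i^*),\qquad \Gamma(y):=\|y\|^2-\sum_iD_{ii}(a_i^Ty)^2.$$

Optimality of $x^*$ gives $\psi_i\ge0$. The quadratic form $\Gamma$ is also nonnegative. Indeed, for $u=(a_i^Ty)_i$, the condition $Q\succeq0$ gives $u^TDu=y^TF^Tu\le\|y\|\sqrt{u^TDu}$. Expanding the squares yields

$$q(x)-q^*=\min_{y\in\mathbb R^r}\Big\{\Gamma(y)+\sum_i\psi_i(x_i,y)\Big\}, \tag{3}$$

with the minimum attained at $y(x):=F^T(x-x^*)$. Fix a cube $Y$ containing $y([0,1]^n)$, and set

$$p_i(y):=\psi_i(0,y),\qquad h_i(y):=\min_{t\in[0,1]}\psi_i(t,y),\qquad f_i:=\min\{p_i,\ h_i+d_i\}.$$

**Proposition 2.**

1. *$\Gamma+\sum_if_i\ge\zeta-q^*$ on $\mathbb R^r$.*
2. *The functions $p_i$ and $h_i$ are convex, and $0\le h_i\le f_i\le h_i+d_i$.*
3. *The difference $p_i-h_i$ is a continuous nondecreasing function of $a_i^Ty$. Hence either $f_i$ coincides with one of $p_i$ and $h_i+d_i$ everywhere, or there is a hyperplane $H_i$ such that it does so on each closed side of $H_i$.*

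*Proof.* Given $y$, choose each $(x_i,z_i)$ to attain $f_i(y)$ and apply (3). This proves the first claim. The second holds because $\psi_i$ is nonnegative and jointly convex. For the third, note that

$$p_i(y)-h_i(y)=\max_{t\in[0,1]}\{2D_{ii}t(x_i^*+a_i^Ty)-D_{ii}t^2-g_it\}.\qquad\square$$

We next divide the objective value of a point of $\mathcal C_k$ among the coordinates. For a quadratic function $u(x)$, let $[u]$ be the number obtained by replacing $x$ and $xx^T$ with $\bar x$ and $\bar X$. If $u$ is convex, every realization satisfies $\mathbb E\,u(x)\le[u]$. Define

$$\phi_0:=[\Gamma(y(x))],\qquad \phi_i:=[\psi_i(x_i,y(x))]+d_i\bar z_i,\qquad \Phi:=\sum_{i=0}^n\phi_i.$$

By (3), $\Phi+q^*$ is the objective value of the point. Also $\Phi\ge d^T\bar z$.

Let $\pi_i(x):=\psi_i(x_i,y(x))+d_i\mathbf 1[x_i\ne0]$. Then $\pi_i(x)\ge f_i(y(x))$, and $\pi_i(x)=p_i(y(x))$ when $x_i=0$. Every $K$-realization satisfies

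$$\mathbb E\,\Gamma(y(x))\le\phi_0,\qquad \mathbb E\,\pi_i(x)\le\phi_i\ \ \forall i\in K,\qquad \mathbb E\,h_i(y(x))\le\phi_i\ \ \forall i. \tag{4}$$

We will use two standard facts. First, $N$ affine functions on $\mathbb R^r$ produce at most $(2N+1)^r$ sign vectors. The second is the Vapnik–Chervonenkis inequality [7, Chapter 3]. Let $P_N$ be the empirical distribution of $N$ independent samples from a distribution $P$ on a finite set. If a family $\mathcal H$ of subsets has at most $\tau$ traces on any $N$ points, then

$$\mathbb E\max_{H\in\mathcal H}|P(H)-P_N(H)|\le\sqrt{8\ln(2\tau)/N}. \tag{5}$$

## 3 Disaggregating Lifted-Concave-QPB Inequalities

In this section we replace $\sum_if_i$ by a weighted sum of a few terms whose minimum is almost as large. We start from the cutting lemma of computational geometry [4, 5].

**Lemma 1.** *Let finitely many hyperplanes in $\mathbb R^r$ carry nonnegative weights of total $W$, and let $\eta\in(0,1)$. Any cube can be covered by at most $(2r/\eta)^{Cr}$ full-dimensional simplices such that the hyperplanes meeting the interior of any one simplex have total weight at most $\eta W$.*

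*Proof.* The appendix recalls the argument, in order to track the dependence on $r$.

**Lemma 2.** *Let $J\subseteq\{1,\dots,n\}$ and $\eta\in(0,1)$. Let $G:\mathbb R^r\to\mathbb R$ be convex, with $G+\sum_{i\in J}f_i\ge\beta$ on $Y$. There are weights $w_i\ge0$, $i\in J$, at most $(2r/\eta)^{Cr}$ of them nonzero, such that*

$$\sum_{i\in J}w_i\phi_i=\sum_{i\in J}\phi_i\qquad\text{and}\qquad G+\sum_{i\in J}w_if_i\ge\beta-\eta\,d(J)\ \text{ on }Y.$$

*Proof.* Apply Lemma 1 to $Y$ and the hyperplanes $H_i$, $i\in J$, with weights $d_i$. Let $\Delta$ be the intersection of one of the simplices with $Y$.

If $H_i$ meets the interior of the simplex, put $f_i^\Delta=h_i$. Otherwise, let $f_i^\Delta$ be whichever of $p_i$ and $h_i+d_i$ agrees with $f_i$ on the simplex. Each $f_i^\Delta$ is convex. By Proposition 2, on $\Delta$ we have $f_i^\Delta\le f_i$ and

$$G+\sum_{i\in J}f_i^\Delta\ge\beta-\eta\,d(J).$$

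Let $y_\Delta$ minimize the left side over $\Delta$. By the optimality condition, there are subgradients of $G$ and of the $f_i^\Delta$ at $y_\Delta$ whose sum $v$ satisfies $v^T(y-y_\Delta)\ge0$ on $\Delta$. Let $\ell_i^\Delta$ be the corresponding affine minorant of $f_i^\Delta$. Then

$$\ell_i^\Delta\le f_i\qquad\text{and}\qquad G+\sum_{i\in J}\ell_i^\Delta\ge\beta-\eta\,d(J)\qquad\text{on }\Delta. \tag{6}$$

For each $i$, collect $\phi_i$ and the coefficients of all the functions $\ell_i^\Delta$ into one vector. If there are $L$ simplices, this vector has $(r+1)L+1$ entries. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $(r+1)L+1$ of them. Its coefficients $w_i$ preserve $\sum_i\phi_i$ and every $\sum_i\ell_i^\Delta$. The conclusion now follows from (6). $\square$

In the next theorem the assumption $\delta\ge0$ is harmless, since a variable $z_i$ with $\delta_i<0$ may be replaced by $1$ in (2) [9].

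**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $k\ge(2r/\varepsilon)^{Cr}$. If (2) is valid for $S$, with $-B\in\mathcal M_r$ and $\delta\ge0$, then*

$$B\bullet X+\alpha^Tx+\gamma\le\delta^T(z+\varepsilon e)$$

*is valid for $\mathcal C_k$. Equivalently, $\zeta-\zeta_k\le\varepsilon\,e^Td$ for every instance of (1) with $Q\in\mathcal M_r$.*

*Proof.* The two forms correspond under $(Q,c,c_0,d)=(-B,-\alpha,-\gamma,\delta)$, so we prove the second. Fix a point of $\mathcal C_k$. Apply Lemma 2 with $J=\{1,\dots,n\}$, $G=\Gamma$, $\beta=\zeta-q^*$ and $\eta=\varepsilon$. Take a realization on the support of $w$. By (4),

$$\Phi=\phi_0+\sum_iw_i\phi_i\ \ge\ \mathbb E\Big(\Gamma(y(x))+\sum_iw_if_i(y(x))\Big)\ \ge\ \zeta-q^*-\varepsilon\,e^Td.\qquad\square$$

Proposition 7 of [9] states that one semidefinite relaxation dominates all diagonal splittings of $Q$. Theorem 1 gives a counterpart for splittings with a part in $\mathcal M_r$. Denote the exact convex envelope of such a part by

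$$\mathrm{env}_{Q_1}(x,z):=\min\{Q_1\bullet X\mid(x,z,X)\in\mathbf{conv}(S)\}.$$

**Corollary 1.** *Let $k$ be as in Theorem 1, let $(\bar x,\bar z,\bar X)\in\mathcal C_k$, and put $\hat z_i=\min\{1,\bar z_i+\varepsilon\}$. For every splitting $Q=Q_1+Q_2$ with $Q_1\in\mathcal M_r$ and $Q_2\succeq0$,*

$$\mathrm{env}_{Q_1}(\bar x,\hat z)+\bar x^TQ_2\bar x\le Q\bullet\bar X.$$

*Proof.* Consider the closed convex set

$$\{(x,z,Q_1\bullet X)\mid(x,z,X)\in\mathbf{conv}(S)\}+\big(\{0\}\times\mathbb R^n_+\times\mathbb R_+\big).$$

It contains $(\bar x,\bar z+\varepsilon e,Q_1\bullet\bar X)$. Otherwise, a separating functional $(c,d,\lambda)$, with $d\ge0$ and $\lambda\ge0$, would contradict Theorem 1 for the matrix $\lambda Q_1\in\mathcal M_r$. Raising $z$ within $[0,1]^n$ preserves membership in $\mathbf{conv}(S)$, so $\mathrm{env}_{Q_1}(\bar x,\hat z)\le Q_1\bullet\bar X$. Finally, $\bar X\succeq\bar x\bar x^T$ gives $\bar x^TQ_2\bar x\le Q_2\bullet\bar X$. $\square$

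The corollary leaves $\bar x$ unchanged. Thus, under any additional constraints on $x$, the bound from $\mathcal C_k$ is at most $\varepsilon\,e^Td$ below that of the best such splitting. For $r<n$, every $Q\succeq0$ has a splitting in which $Q_1$ is obtained by capping the eigenvalues of $Q$ at its $(r+1)$st smallest one.

## 4 Bounds on the Integrality Ratio

When good solutions are sparse, $e^Td$ can be far larger than $\zeta-q^*$. To obtain a relative error, we treat separately the indicators that are nearly zero.

**Theorem 2.** *Let $\varepsilon\in(0,1)$, and consider any instance of (1) with $Q\in\mathcal M_r$.*

1. *If $k\ge(2r/\varepsilon)^{Cr}$, then $\zeta-q^*\le(1+\varepsilon)(\zeta_k-q^*)$.*
2. *If $k\ge(2r/\varepsilon)^{C}$, then $\zeta-q^*\le(2+\varepsilon)(\zeta_k-q^*)$.*

*Proof.* It suffices to obtain the factors $1+3\varepsilon$ and $2+5\varepsilon$ for $\varepsilon\le1/2$. Fix a point of $\mathcal C_k$ and put

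$$k_0=\binom{r+2}{2}+1,\qquad J_0=\{i\mid\bar z_i\le\varepsilon/k_0\},\qquad J=\{1,\dots,n\}\setminus J_0,\qquad \eta=\varepsilon^2/k_0.$$

Then $\eta\,d(J)\le\varepsilon\,d^T\bar z\le\varepsilon\Phi$. Let $G=\Gamma+\sum_{i\in J_0}p_i$. Since $p_i\ge f_i$,

$$G+\sum_{i\in J}f_i\ge\zeta-q^*. \tag{7}$$

The $p_i$ are quadratic polynomials in $r$ variables. By Carathéodory's theorem there are weights $w_i\ge0$, $i\in J_0$, at most $k_0$ of them nonzero, that preserve both $\sum_{J_0}p_i$ and $\sum_{J_0}\phi_i$.

Suppose that nonnegative weights have also been chosen on $J$, so that the combined support $K$ has size at most $k$. Take a $K$-realization and write $y=y(x)$. Let $\mathcal E$ be the event that $x_i=0$ for all $i\in K\cap J_0$. It has probability at least $1-\varepsilon$, and on it $\Gamma(y)+\sum_{J_0}w_i\pi_i(x)=G(y)$. As $\Gamma$ and all $\pi_i$ are nonnegative, (4) gives

$$\mathbb E\Big(G(y)+\sum_{i\in J}w_if_i(y)\ \Big|\ \mathcal E\Big)\le\frac1{1-\varepsilon}\Big(\phi_0+\sum_{i\in J_0}\phi_i+\sum_{i\in J}w_i\phi_i\Big). \tag{8}$$

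For the first part, choose the weights on $J$ by applying Lemma 2 to (7). Then (8) yields $\zeta-q^*-\varepsilon\Phi\le\Phi/(1-\varepsilon)$, so $\zeta-q^*\le(1+3\varepsilon)\Phi$.

For the second part, we approximate only the bounded functions

$$b_i:=f_i-h_i=\min\{d_i,\ p_i-h_i\}.$$

If $d(J)=0$, take $w=0$ on $J$. Otherwise, draw $N$ indices from $J$ with probabilities $P(i)=d_i/d(J)$. Put $w_i=P_N(i)/P(i)$ when $d_i>0$, and $w_i=0$ when $d_i=0$. In all cases $\mathbb E\,w_i\le1$.

With $H_{y,t}=\{i\in J\mid b_i(y)>td_i\}$, we have

$$\sum_{i\in J}(1-w_i)b_i(y)=d(J)\int_0^1\big(P(H_{y,t})-P_N(H_{y,t})\big)\,dt.$$

Let $\mathrm{err}(w)$ be the supremum of this expression over $y$. For fixed $i$ and $t$, Proposition 2 shows that $\{y\mid b_i(y)>td_i\}$ is an open halfspace, the whole space, or empty. So for each $t$, inequality (5) applies with $\tau=(2N+1)^r$. For some $N$ polynomial in $r/\varepsilon$, it follows that

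$$\mathbb E\,\mathrm{err}(w)\le\eta\,d(J)\le\varepsilon\Phi.$$

Since $b_i\le f_i$, inequality (7) implies

$$\zeta-q^*\le G+\sum_{i\in J}w_if_i+\sum_{i\in J}h_i+\mathrm{err}(w)\qquad\text{on }\mathbb R^r.$$

For each sample, evaluate this at the realization and take the expectation given $\mathcal E$. The first two terms are bounded by (8). The third is at most $\Phi/(1-\varepsilon)$, by the last inequality in (4). Averaging over samples gives

$$\zeta-q^*\le\frac{2\Phi}{1-\varepsilon}+\varepsilon\Phi\le(2+5\varepsilon)\Phi.\qquad\square$$

The additional loss in the second part comes from the functions $h_i$, which record the bounds on $x$. Without bounds they would vanish, and $f_i$ would be a truncated square, the loss for which row sampling is studied in [6, 14].

The following example shows that the sign of the low-rank term matters in Theorem 2.

*Example 1 (No finite ratio for a rank-one Hessian).* Take variables $x_0,\dots,x_{k+1}$, costs $d_0=0$ and $d_1=\dots=d_{k+1}=1$, and for $0<\beta\le1/k$ let

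$$q(x)=(x_1+\dots+x_{k+1}-x_0-\beta)^2/\beta^2.$$

Then $q^*=0$ and $\zeta=1$. Put $\bar x=(k\beta,\beta,\dots,\beta)$ and $\bar z=(1,k\beta,\dots,k\beta)$. Let $\bar X-\bar x\bar x^T$ be $k+2$ times the projector onto the null space of $Q$.

Given $K$ with $|K|\le k$, choose $j\ge1$ outside $K$ and set $x_j=\beta$. With probability $k\beta$, set $x_0=1$ and the remaining $k$ variables to $1/k$. Otherwise, set all variables other than $x_j$ to zero. This is a $K$-realization, so $\zeta_k\le k(k+1)\beta$, which tends to zero with $\beta$. As $Q\in\mathcal M_{k+1}$, the example also shows that the ratio on $\mathcal M_r$ is unbounded when $k<r$.

## 5 Necessity of Exponentially Many Indicators

We now show that the bounds on $x$ are a real obstacle. In the construction, a realization uses the variance allotted to a variable in one of two ways. If the indicator of the variable belongs to $K$, the variance serves to make the variable zero. If not, it absorbs a rare but large violation of a bound. The relaxation pays for this variance once, while an integer solution faces both costs.

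**Lemma 3.** *Let $s\ge3$, $m\ge1$ and $T\ge2$ be integers, and let $\theta\in(0,1)$. Let $R$ be either a simplex with $s$ vertices, with $\nu=1$, or a convex $s$-gon, with $\nu=s-2$. There is an integer $\Omega\ge s^{-1}(s^{1-\theta}/2)^m$ with the following property. For $1\le k<\Omega$, put*

$$N=Ts\Omega,\qquad N'=Ts(\Omega-k),\qquad \mu=\sqrt{N'/2}-1,\qquad Z=\nu\mu^2/\theta.$$

*Then some instance of (1) has $Q\in\mathcal M_{T(m\dim R+1)}$, $q^*\ge0$, $e^Td=N+Ts\mu^2/\theta$, and*

$$\zeta\ge N+Z+\mu^2-T-1,\qquad \zeta_k\le\Big(\frac{13}{12}+\frac2{3T}\Big)N+Z+1.$$

*Proof.* *A polytope.* The polytope $R$ has $s$ facets. Each vertex lies outside exactly $\nu$ of them, and every other point of $R$ lies outside at least $\nu+1$.

Label the vertices by $\mathbb Z_s$, so that words in $\mathbb Z_s^m$ are vertices of $R^m$. Group the words into orbits under addition of $(1,\dots,1)$. In an orbit, each label occurs exactly once in each position.

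Following Gilbert's greedy argument, take a maximal family of orbits in which any two words differ in at least $\theta m$ positions. Let $\Omega$ be the number of orbits chosen. By maximality, every word is at distance less than $\theta m$ from a chosen word. Hence $s\Omega\cdot2^ms^{\theta m}\ge s^m$, which is the stated bound on $\Omega$.

Let $\mathcal P$ be the convex hull of the points $e_t\otimes(1,v)$, where $e_t$ is a unit vector of $\mathbb R^T$ and $v$ is a chosen word. Its $N$ vertices form $T$ *copies* of the chosen set, and affine functions on $\mathcal P$ can be prescribed separately on each copy. We take coordinates $y$ on the affine hull of $\mathcal P$, whose dimension is at most $T(m\dim R+1)$.

*The instance.* Each variable $x_i$ is attached to an affine function $\sigma_i(y)$. There are three kinds.

- For each facet of $\mathcal P$ there is a *facet variable*. Its function is the slack of the facet, and $d_i=0$.
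- For each copy, position and facet of $R$ there is a *label variable*. On that copy, its function is the slack of that facet in that position. On the other copies it is zero. The cost is $d_i=\mu^2/(\theta m)$.
- For each vertex $v$ of $\mathcal P$ there is a *vertex variable*, with $d_v=1$. Its function $\sigma_v$ equals $-\mu$ at $v$, is at least $\mu+2$ at the other vertices of the same copy, and equals $1$ on the other copies.

These costs have the stated sum. Put $D_{ii}=1$ for vertex variables and $D_{ii}=M$ for all others, where $M$ is large. Define

$$q(x):=\min_y\sum_iD_{ii}\big(x_i-\sigma_i(y)\big)^2\ \ge0.$$

Write $\sigma(y)=\sigma(0)+Vy$. The facet variables give $V$ full column rank, so $Q=D-DV(V^TDV)^{-1}V^TD$. This matrix is in the stated class, and it satisfies $Q\preceq D$ and $QV=0$.

We use bounds $0\le x_i\le uz_i$, where $u$ exceeds $1+\max_i\max_{\mathcal P}\sigma_i$. Dividing $x$ by $u$ restores the form (1).

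*The optimal value.* First restrict the problem by requiring $x_i=\sigma_i(y)$ for all facet and label variables. This forces $y\in\mathcal P$. Write $y=\sum_v\lambda_vv$ as a convex combination of vertices.

If $\Lambda$ is the total weight on the copy containing $v$, then $\sigma_v(y)-1\ge(\mu+1)(\Lambda-2\lambda_v)$. So $\sigma_v(y)\ge1$ for all but at most one vertex in each copy. Each such vertex variable contributes at least $1$, whether its indicator is zero or one. This accounts for a cost of at least $N-T$.

If $y$ is a vertex $v$, exactly $\nu m$ label variables are positive, and they cost $Z$. In addition, $x_v\ge0$ and $\sigma_v(v)=-\mu$, so the variable $x_v$, which was not counted above, contributes at least $\mu^2$.

If $y$ is not a vertex, two distinct vertices have positive weight. A label function that is positive at either of them is positive at $y$. There are $2\nu m$ such functions if the two vertices lie in different copies, and at least $(\nu+\theta)m$ otherwise. So the label variables cost at least $Z+\mu^2$.

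The restricted optimum is therefore at least $N-T+Z+\mu^2$. As $M\to\infty$, the optimal values of the unrestricted problem remain bounded. Optimal triples $(x,z,y)$ are then bounded too, and their limit points satisfy the restriction. This proves the bound on $\zeta$ for large $M$.

*A point of $\mathcal C_k$.* Let $|K|\le k$. In each copy, discard exactly $k$ orbits, including every orbit that contains a vertex whose variable is in $K$. Let $y$ be uniform on the remaining $N'$ vertices. By the orbit property, neither $\mathbb E\,y$ nor the probability that a given label function is positive depends on $K$.

Set $x=\sigma(y)+\xi$, where $\xi$ vanishes outside the vertex variables. For a discarded vertex $v$, let $\xi_v$ be $-1$ with probability $2/3$ and $1/2$ with probability $1/3$, independently of everything else. For a remaining vertex $v$, let

$$\xi_v=-\tfrac12+(\mu+1)\big(\mathbf 1[y=v]-1/N'\big).$$

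Since $(\mu+1)/N'\le1/2$, we always have $\xi_v\ge-1$. When $y=v$ we have $\mu\le\xi_v\le\mu+1/2$, and otherwise $\xi_v\le1/2$. Thus $0\le x\le ue$.

Every $\xi_v$ has mean $-1/2$, so $\bar x:=\mathbb E\,x$ does not depend on $K$. Evaluating the definition of $q$ at $\mathbb E\,y$ gives $q(\bar x)\le N/4$.

Let $I_0$ be the diagonal projector onto the vertex variables. The discarded coordinates of $\xi$ are independent, with variance $1/2$. The events $\{y=v\}$ are disjoint, and $(\mu+1)^2/N'=1/2$. Hence $\mathrm{Cov}(\xi)\preceq I_0/2$, and

$$\mathrm{Cov}(x)\preceq\Big(1+\frac2N\Big)\mathrm{Cov}(\xi)+\Big(1+\frac N2\Big)V\,\mathrm{Cov}(y)V^T\preceq\Sigma,$$

where

$$\Sigma:=\Big(\frac12+\frac1N\Big)I_0+\Big(1+\frac N2\Big)\mathrm{diam}(\mathcal P)^2\,VV^T.$$

Put $\bar X=\bar x\bar x^T+\Sigma$. From $Q\preceq D$ and $QV=0$ we get $Q\bullet\Sigma\le N/2+1$.

A vertex variable in $K$ is zero whenever $\xi_v=-1$ and $y$ lies in another copy. We may therefore take $\bar z_v=1/3+2/(3T)$. For facet variables take $\bar z_i=1$. For label variables take $\bar z_i=\Pr(\sigma_i(y)>0)$, at a total cost of $Z$.

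The point $(\bar x,\bar z,\bar X)$ does not depend on $K$, and it lies in $\mathcal C_k$ by Proposition 1. Its objective value is at most

$$\frac N4+\Big(\frac N2+1\Big)+\Big(\frac13+\frac2{3T}\Big)N+Z,$$

as claimed. $\square$

**Theorem 3.**

1. *There is an absolute constant $c_1>0$ such that, for all sufficiently large $r$ and all $k\le2^{c_1r}$, some instance of (1) with $Q\in\mathcal M_r$ has $\zeta-q^*>\frac54(\zeta_k-q^*)$.*
2. *For $r\ge100$, $0<\varepsilon\le1/2000$ and $k\le(1/\varepsilon)^{r/108}$, some instance of (1) with $Q\in\mathcal M_r$ has*
$$\zeta-\zeta_k>\varepsilon\max\{e^Td,\ \zeta_k-q^*\}.$$

*Proof.* For the first part, use a simplex in Lemma 3, with $\theta=0.99$, $T=100$ and a fixed $s$ satisfying $s^{1-\theta}\ge4$. Take $m=\lfloor r/(Ts)\rfloor$, so that $Q\in\mathcal M_r$, and let $k\le2^{m/2}$. Since $\Omega\ge2^m/s$, we have $k/\Omega\to0$ and $\mu^2/N\to1/2$ as $r\to\infty$. The ratio of the two bounds in Lemma 3 tends to

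$$\frac{3/2+1/(2\theta)}{13/12+2/(3T)+1/(2\theta)}>1.256.$$

Thus $\zeta>\frac54\zeta_k$ for large $r$, and the claim follows from $q^*\ge0$.

For the second part, use a polygon, with $\theta=1/2$, $T=4$, $s=\lfloor1/(26\varepsilon)\rfloor$ and $m=\lfloor(r-4)/8\rfloor$. Then $Q\in\mathcal M_r$, $s\ge\max\{64,\varepsilon^{-1/2}\}$ and $m\ge\max\{12,r/9\}$. Consequently,

$$k\le s^{m/6}\qquad\text{and}\qquad\Omega\ge s^{m/3-1}\ge64k.$$

Together with $N\ge4\cdot64^4$, this gives $0.48N\le\mu^2\le N/2$. Lemma 3 now yields

$$\zeta-\zeta_k\ge\mu^2-N/4-6\ge N/5,\qquad \zeta_k-q^*\le sN,\qquad e^Td\le5sN.$$

The claim follows because $1/(25s)>\varepsilon$. $\square$

## 6 Discussion and Future Work

For large $r$ and small $\varepsilon$, the least $k$ that guarantees a ratio of $1+\varepsilon$ on $\mathcal M_r$ lies between $(1/\varepsilon)^{\Omega(r)}$ and $(r/\varepsilon)^{O(r)}$. When also $\varepsilon\le1/r$, it is therefore $(1/\varepsilon)^{\Theta(r)}$. The same holds for the additive guarantee of Theorem 1. These are worst-case statements, and we have not optimized the constants.

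Three questions remain. First, the best ratio attainable on $\mathcal M_r$ with $k$ polynomial in $r$ lies between $5/4$ and $2$, and we do not know its value. Second, can $\delta^T(z+\varepsilon e)$ in Theorem 1 be replaced by $(1+\varepsilon)\delta^Tz$, with $k$ still independent of $n$? This would make Corollary 1 useful under tight cardinality constraints. Third, Example 1 rules out a relative guarantee for low-rank terms of arbitrary sign, but it leaves open whether Theorem 1 extends to them.

## References

1. K. M. Anstreicher and S. Burer. Quadratic optimization with switching variables: the convex hull for $n=2$. arXiv:2002.04681, 2020.
2. A. Atamtürk and A. Gómez. Rank-one convexification for sparse regression. arXiv:1901.10334, 2019.
3. B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS*, 2011.
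4. B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10:229–249, 1990.
5. K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 2:195–222, 1987.
6. K. L. Clarkson, R. Wang, and D. P. Woodruff. Dimensionality reduction for Tukey regression. arXiv:1905.05376, 2019.
7. L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
8. S. S. Dey, M. Molinaro, and Q. Wang. Approximating polyhedra with sparse inequalities. *Mathematical Programming*, 154:329–352, 2015.
9. H. Dong and J. Linderoth. On valid inequalities for quadratic programming with continuous variables and binary indicators. In *Proceedings of IPCO*, 2013.
10. A. Frangioni, C. Gentile, and J. Hungerford. Decompositions of semidefinite matrices and the perspective reformulation of nonseparable quadratic programs. *Mathematics of Operations Research*, 45:15–33, 2020.
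11. J. Gao and D. Li. A polynomial case of the cardinality-constrained quadratic optimization problem. *Journal of Global Optimization*, 56:1441–1455, 2013.
12. V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. In *Proceedings of FOCS*, 2011.
13. S. Han, A. Gómez, and A. Atamtürk. $2\times2$-convexifications for convex quadratic optimization with indicator variables. arXiv:2004.07448, 2020.
14. A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. arXiv:2311.18145, 2023.
15. L. Wei, A. Atamtürk, A. Gómez, and S. Küçükyavuz. On the convex hull of convex quadratic optimization problems with indicators. arXiv:2201.00387, 2022.
16. T. Xu, S. Fattahi, A. Gómez, and S. Küçükyavuz. Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385, 2026.
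17. Y. Zhang, Y. Ouyang, and B. Yang. Quadratic convexification with two switching variables via extreme rays. arXiv:2611.15745, 2026.

## Appendix

**Proof of Proposition 1.** The bounds $0\le z_i\le1$ are among the inequalities defining $\mathcal C_k$, so assume $\bar z\in[0,1]^n$. For fixed $K$, the set

$$\mathcal G_K:=\mathbf{conv}\{(x,z_K,X)\mid(x,z,X)\in S\}+\{(0,0,W)\mid W\succeq0\}$$

is convex. It is closed, being the sum of a compact set and a closed cone. Its valid inequalities are exactly the lifted-concave-QPB inequalities with $\delta$ supported on $K$. Hence the point satisfies all of these if and only if $(\bar x,\bar z_K,\bar X)\in\mathcal G_K$.

This membership means that some finitely supported random feasible pair $(x,z)$ has $\mathbb E\,x=\bar x$, $\mathbb E\,z_K=\bar z_K$ and $\mathbb E\,xx^T\preceq\bar X$. Such an $x$ is a $K$-realization. Conversely, given a $K$-realization, start from $z_i=\mathbf 1[x_i\ne0]$. For $i\in K$, raise $z_i$ to one with the probability needed to give it mean $\bar z_i$. $\square$

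**Proof of Lemma 1.** If $W=0$, use an empty sample below. Otherwise, normalize the weights to a distribution $P$.

Whether a hyperplane meets the interior of a full-dimensional simplex is determined by its signs at the $r+1$ vertices. So the sets of hyperplanes that meet the interior of a simplex have at most $(2N+1)^{r(r+1)}$ traces on any $N$ hyperplanes. By (5), for some $N$ polynomial in $r/\eta$ there is a sample with $|P(H)-P_N(H)|\le\eta$ for all such sets $H$.

Cut the cube along the sampled hyperplanes, and take the barycentric subdivision of each full-dimensional piece. There are at most $(2N+1)^r$ pieces. Each face of a piece has at most $N+2r$ facets, so a piece yields at most $(N+2r)^r$ simplices. The total is at most $(2r/\eta)^{Cr}$.

No sampled hyperplane meets the interior of any of these simplices. The hyperplanes that meet the interior of a given one therefore have weight at most $\eta W$. $\square$
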